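\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\x{{\bf x}}\def\y{{\bf y}}\def\w{{\bf w}}\def\h{{\bf h}}\def\g{{\bf g}}
\def\ba{{\bf a}}\def\bu{{\bf u}}\def\bv{{\bf v}}\def\be{{\bf e}}
\def\X{{\bf X}}\def\W{{\bf W}}\def\bH{{\bf H}}\def\bV{{\bf V}}
\def\RR{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Random linear systems with block-sparse solutions --\\ large deviations, one equation at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

This paper concerns the recovery of a block-sparse solution of a Gaussian linear system by $\ell_2/\ell_1$-optimization. Stojnic \cite{Sto16} bounded the large deviation exponents of the probabilities of failure and of success by means of Gordon's comparison inequalities. Such bounds also follow from the Crofton and Steiner formulas of integral geometry. We give a proof that needs neither theory. The equations are added one at a time, and the effect of each is computed exactly from the total variation of a unimodal function of one real variable. Both tails then follow from Markov's inequality. The same argument gives the finite dimensional probability bounds of \cite{Sto16}, with no loss in the constants, and the weak threshold.

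\vspace*{0.25in} \noindent {\bf Index Terms: Linear systems; block sparsity; $\ell_2/\ell_1$-optimization; large deviations}.

\section{Introduction}

Let $A$ be an $M\times N$ matrix with i.i.d.\ standard normal entries, $1\le M\le N$, and let $\y=A\tilde\x$. The task is to find $\tilde\x$ from $A$ and $\y$. For sparse $\tilde\x$ the usual method is $\ell_1$-optimization \cite{CRT,Don}. Here the sparsity comes in blocks. We take $N=dn$ and split every $\x\in\RR^N$ into blocks $\X_1,\dots,\X_n\in\RR^d$. The vector $\tilde\x$ is fixed and has $k\ge1$ nonzero blocks, which we may take to be the last ones. The method studied in \cite{SPH} is
\begin{equation}\label{eq:l2l1}
\min\ f(\x)=\sum_{i=1}^n\|\X_i\|\qquad\mbox{subject to}\qquad A\x=\y ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Let $P_{cor}$ be the probability that $\tilde\x$ is the unique solution of (\ref{eq:l2l1}), and let $P_{err}=1-P_{cor}$.

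The main result of \cite{Sto16} is a pair of large deviation bounds for $P_{err}$ and $P_{cor}$ (Theorems 4 and 6 there), together with their finite dimensional forms (Theorems 3 and 5). We reprove all four. Section \ref{sec:asym} reviews the earlier work. Section \ref{sec:ldp} contains the complete proof of the large deviation bounds, whose key step is Lemma \ref{lem:cut}. Section \ref{sec:fin} treats finite dimensions. The only outside facts we use are textbook probability and the properties (\ref{eq:moreau}) of closed convex cones.

\section{Asymptotics}\label{sec:asym}

By the \emph{linear regime} we mean that $d$ is fixed, $n\to\infty$, $k/n\to\beta\in(0,1)$, and $M/N\to\alpha\in(0,1]$. Throughout, $g,g_1,g_2,\dots$ are independent standard normals and $\chi_j=(g_1^2+\dots+g_j^2)^{1/2}$, so that $0=\chi_0\le\chi_1\le\cdots$. Stojnic located the phase transition of (\ref{eq:l2l1}) in \cite{Sto09,Sto13}.

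\begin{theorem}[\cite{Sto09,Sto13}; weak threshold]\label{thm:weak}
Let $\psi(\lambda)=(1-\beta)E(\chi_d-\lambda)_+^2+\beta(d+\lambda^2)$. In the linear regime, $P_{err}$ is exponentially small in $n$ if $\alpha d>\min_{\lambda\ge0}\psi(\lambda)$, and $P_{cor}$ is exponentially small if $\alpha d<\min_{\lambda\ge0}\psi(\lambda)$.
\end{theorem}

In \cite[Theorem 1]{Sto16} the equation $\psi'(\lambda)=0$ and the minimum value are written with incomplete gamma functions, in the variable $\beta+(1-\beta)P(\chi_d>\lambda)$. We do not use Theorem \ref{thm:weak}, and we recover it at the end of Section \ref{sec:ldp}.

Two routes to results of this kind are known. The first uses Gordon's inequalities \cite{Gor85,Gor88}, which were brought to sparse recovery in \cite{RV}. It is the route of \cite{Sto16}, where an exponential comparison gives the upper tail, and a minimax exchange followed by a second comparison gives the lower tail. The comparison theorem carries the difficulty. Its proof discretizes two doubly indexed Gaussian processes, interpolates between them, and controls the signs of the mixed derivatives of a smoothed min-max functional.

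The second route is that of Amelunxen, Lotz, McCoy and Tropp \cite{ALMT,MT}. The Crofton formula expresses $P_{err}$ through the intrinsic volumes of a cone, and the Steiner formula relates these to a Gaussian projection. The most elementary account we know is \cite{AL}, which works with the faces of polyhedral cones and passes through the Gauss--Bonnet relation and the kinematic formula. For $d\ge2$ and $k<n$ our cone is not polyhedral. One then also needs the continuity of intrinsic volumes and a theorem on touching probabilities \cite{MT,SW}.

The second route is the closest to ours. In particular, the identity in Theorem \ref{thm:id} below is equivalent to those two formulas and is not new as a statement (see Section \ref{sec:geo}). Our contribution is its short direct proof, which we have not found in the literature.

\section{Large deviations}\label{sec:ldp}

For a closed convex cone $Q\subseteq\RR^N$ let $\Pi_Q$ be the Euclidean projection onto $Q$, let $r_Q(\x)=\|\Pi_Q\x\|$, and let $Q^\circ=\{\bv:\bv^T\w\le0\ \ \forall\w\in Q\}$ be the polar cone. We use the following standard facts \cite{Mor,Roc}:
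\begin{equation}\label{eq:moreau}
Q^{\circ\circ}=Q,\qquad r_Q(\x)=\dist(\x,Q^\circ)=\max_{\w\in Q,\ \|\w\|\le1}\x^T\w,\qquad \nabla (r_Q^2)=2\Pi_Q .
\end{equation}
In particular $r_Q$ is convex. Both $r_Q$ and $\Pi_Q$ are positively homogeneous.

Set $\be_i=\tilde\X_i/\|\tilde\X_i\|$ for $i>n-k$. The derivative of $f$ at $\tilde\x$ in the direction $\w$ is
\[
\ell(\w)=\sum_{i\le n-k}\|\W_i\|+\sum_{i>n-k}\be_i^T\W_i=\max_{\bv\in K}\bv^T\w,
\]
where $K$ is the set of all $\bv$ with $\|\bV_i\|\le1$ for $i\le n-k$ and $\bV_i=\be_i$ for $i>n-k$. Put $C=\{\w:\ell(\w)\le0\}$. By convexity, $\tilde\x$ is the unique solution of (\ref{eq:l2l1}) if $C\cap\ker A=\{0\}$. It is not a solution if $\ell(\w)<0$ for some $\w\in\ker A$.

Let $\h$ be a standard normal vector in $\RR^N$ and let $R=r_C(\h)$. The set $K$ is compact, convex and avoids $0$. Hence $\bigcup_{\lambda\ge0}\lambda K$ is a closed convex cone. Its polar is $C$, so it equals $C^\circ$, and
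\begin{equation}\label{eq:D}
R^2=\min_{\lambda\ge0}D_\lambda,\qquad D_\lambda=\dist(\h,\lambda K)^2=\sum_{i\le n-k}(\|\bH_i\|-\lambda)_+^2+\sum_{i>n-k}\|\bH_i-\lambda\be_i\|^2 .
\end{equation}
This formula goes back to \cite{Sto09}, and its reading as a distance to \cite{CRPW}. The blocks of $\h$ are independent, so for $\theta<1$
\begin{equation}\label{eq:mgf}
Ee^{\theta D_\lambda/2}=w_1^{n-k}w_2^kw_3^k,
\end{equation}
where
\[
w_1=Ee^{\theta(\chi_d-\lambda)_+^2/2},\qquad w_2=\frac{e^{\theta\lambda^2/(2-2\theta)}}{\sqrt{1-\theta}},\qquad w_3=(1-\theta)^{-(d-1)/2}.
\]
We abbreviate
\[
L(\theta,\lambda)=(1-\beta)\log w_1+\beta\log w_2+\beta\log w_3 .
\]

\subsection{One equation at a time}

We first compute what one random equation does to a cone. The calculation is of the kind behind Rice's formula \cite{Rice}, in that it needs only the joint law of a random function and its derivative at a single point. (For the multidimensional links between such formulas and integral geometry, see \cite{AT}.)

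\begin{lemma}\label{lem:cut}
Fix $t>0$, and put $z=(1+t)^{-1/2}$ and $\Phi(Q)=Ee^{-tr_Q(\h)^2/2}$. If $Q$ is a closed convex cone and $\ba$ is a standard normal vector, then
\[
\Phi(Q)=(1-z)P(\h\in Q^\circ)+z\,E\Phi(Q\cap\ba^\perp).
\]
\end{lemma}

\begin{proof}
Take $\ba$ independent of $\h$, and write $p=P(\h\in Q^\circ)$. The polar of $Q^\circ+\RR\ba$ is $Q\cap\ba^\perp$, so (\ref{eq:moreau}) gives
\[
r_{Q\cap\ba^\perp}(\h)=\dist(\h,Q^\circ+\RR\ba)=\inf_{s\in\RR}r_Q(\h+s\ba).
\]
Thus $E\Phi(Q\cap\ba^\perp)=E\sup\phi$, where $\phi(s)=e^{-tr_Q(\h+s\ba)^2/2}$. The function $\phi$ is $C^1$. Since $r_Q$ is convex, $\phi$ either is monotone or first rises and then falls. In both cases
\begin{equation}\label{eq:tv}
2\sup\phi=\phi(-\infty)+\phi(+\infty)+\int_\RR|\phi'(s)|\,ds .
\end{equation}

Fix $s$ and put $\sigma=\sqrt{1+s^2}$. The vectors $\bu=(\h+s\ba)/\sigma$ and $\bv=(\ba-s\h)/\sigma$ are independent and standard normal, and $\sigma\ba=s\bu+\bv$. With $r=r_Q(\bu)$, and using $\bu^T\Pi_Q\bu=r^2$, we get
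\[
\phi(s)=e^{-t(1+s^2)r^2/2},\qquad \phi'(s)=-t\,\ba^T\Pi_Q(\sigma\bu)\,\phi(s)=-t\,(sr^2+\bv^T\Pi_Q\bu)\,\phi(s).
\]
The law of $r$ does not depend on $s$, so $E\phi(\pm\infty)=P(r=0)=p$ by bounded convergence. Given $\bu$, the variable $\bv^T\Pi_Q\bu$ has the law of $rg$, with $g$ an independent standard normal. Tonelli's theorem and the substitution $x=sr$ now give
\[
E\int_\RR|\phi'(s)|\,ds=E\int_\RR tr\,|sr+g|\,e^{-t(1+s^2)r^2/2}\,ds
=E\big[e^{-tr^2/2};\,r>0\big]\cdot t\int_\RR E|x+g|\,e^{-tx^2/2}\,dx .
\]
The first factor is $\Phi(Q)-p$. The last integral is $\sqrt{2\pi/t}$ times the mean absolute value of a centered normal of variance $1+1/t$, so it equals $2/(tz)$. Taking expectations in (\ref{eq:tv}) yields $E\Phi(Q\cap\ba^\perp)=p+(\Phi(Q)-p)/z$.
\end{proof}

Next we let the equations arrive in sequence, as is done for another purpose in \cite{MSW}. Extend the rows of $A$ to an i.i.d.\ sequence $\ba_1,\ba_2,\dots$, and set
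\[
C_0=C,\qquad C_{j+1}=C_j\cap\ba_{j+1}^\perp,\qquad T=\min\{j:C_j=\{0\}\}.
\]
Almost surely $1\le T\le N$. Let $B$ be uniform on $\{0,1\}$. We take $(\ba_j)$, $\h$, $B$ and $(\chi_j)$ independent.

\begin{lemma}\label{lem:T}
We have $P_{cor}=P(T\le M)$, and $P(\h\in C_j^\circ)=P(T-B\le j)$ for all $j\ge0$.
\end{lemma}

\begin{proof}
We show by induction that almost surely each $C_j$ is $\{0\}$ or contains a vector $\bu$ with $\ell(\bu)<0$. For $j=0$ take $\bu=-\tilde\x$. Condition on $\ba_1,\dots,\ba_j$ and suppose that $C_j$ contains such a $\bu$. The boundary of the convex set $C_j^\circ$ has measure zero, so almost surely one of two cases occurs.
\begin{enumerate}
\item One of $\pm\ba_{j+1}$ is interior to $C_j^\circ$. Then $\ba_{j+1}^T\w$ has a constant strict sign on $C_j\setminus\{0\}$, so $C_{j+1}=\{0\}$.
\item Neither of $\pm\ba_{j+1}$ lies in $C_j^\circ$. Then $\ba_{j+1}^T\w$ takes both signs on the cone $C_j$, hence all real values. Choose $\w\in C_j$ with $\ba_{j+1}^T(\bu+\w)=0$. Then $\bu+\w\in C_{j+1}$ and $\ell(\bu+\w)\le\ell(\bu)+\ell(\w)<0$.
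\end{enumerate}
This completes the induction. Since $C_M=C\cap\ker A$, almost surely $\tilde\x$ is the unique solution when $T\le M$ and is not a solution at all when $T>M$.

The two signs in the first case exclude each other. So on $\{T>j\}$ the conditional probability of $T=j+1$ is twice that of $\h\in C_j^\circ$. On $\{T\le j\}$ we have $C_j^\circ=\RR^N$. Hence $P(\h\in C_j^\circ)=P(T\le j)+\frac12P(T=j+1)=P(T-B\le j)$.
\end{proof}

Together, the two lemmas determine the law of $T$.

\begin{theorem}\label{thm:id}
The variables $R$ and $\chi_{T-B}$ have the same law. In particular,
\begin{equation}\label{eq:id}
E(1-\theta)^{-(T-B)/2}=Ee^{\theta R^2/2}\qquad\mbox{for all }\theta<1 .
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:cut} to $C_j$, conditionally on $\ba_1,\dots,\ba_j$, and use Lemma \ref{lem:T}. This gives $E\Phi(C_j)=(1-z)P(T-B\le j)+zE\Phi(C_{j+1})$. Since $0\le\Phi\le1$ and $0<z<1$, iteration yields
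\[
Ee^{-tR^2/2}=(1-z)\sum_{j\ge0}z^jP(T-B\le j)=Ez^{T-B}=Ee^{-t\chi_{T-B}^2/2}
\]
for all $t>0$. The Laplace transforms agree, so the laws agree. Finally, $Ee^{\theta\chi_j^2/2}=(1-\theta)^{-j/2}$.
\end{proof}

\subsection{Upper tail}

If $T>M$ then $T-B\ge M$. For $0\le\theta<1$ and $\lambda\ge0$, Markov's inequality together with (\ref{eq:id}), (\ref{eq:D}) and (\ref{eq:mgf}) therefore gives
\begin{equation}\label{eq:up}
P_{err}\le(1-\theta)^{M/2}Ee^{\theta R^2/2}\le(1-\theta)^{M/2}w_1^{n-k}w_2^kw_3^k .
\end{equation}

It remains to translate this into the parameters of \cite{Sto16}. We write $c,\gamma$ for the $c_3^{(s)},\gamma^{(s)}$ used there, and $I_{sph}^-$ for its $I_{sph}$. The bounds of that paper involve
\[
I_{sph}^\pm=\hat\gamma_\pm c-\frac{\alpha d}2\log\Big(1-\frac c{2\hat\gamma_\pm}\Big),\qquad \hat\gamma_\pm=\frac{c\pm\sqrt{c^2+4\alpha d}}4 .
\]
Given $c\ge0$, define $q\ge1$ by $c^2=\alpha d\,(q-1)^2/q$. Then $2\hat\gamma_+=\sqrt{\alpha dq}$ and $2\hat\gamma_-=-\sqrt{\alpha d/q}$, so
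\begin{equation}\label{eq:q}
-\frac{c^2}2+I_{sph}^-=\frac{\alpha d}2\,(1-q-\log q),\qquad -\frac{c^2}2+I_{sph}^+=\frac{\alpha d}2\Big(1-\frac1q+\log q\Big).
\end{equation}
The exponents in \cite{Sto16} are written as limits, but their existence is not addressed. What is bounded there, as here, is the upper limit.

\begin{theorem}[{\cite[Theorem 4]{Sto16}}]\label{thm:up}
In the linear regime,
\begin{align*}
\limsup_{n\to\infty}\frac{\log P_{err}}n&\le\inf_{0\le\theta<1}\Big(\frac{\alpha d}2\log(1-\theta)+\inf_{\lambda\ge0}L(\theta,\lambda)\Big)\\
&\le\inf_{c\ge0}\Big(-\frac{c^2}2+I_{sph}^-+\inf_{\lambda\ge0,\ \gamma>c/2}\Big(L\Big(\frac c{2\gamma},\lambda\Big)+c\gamma\Big)\Big).
\end{align*}
\end{theorem}

The condition $\gamma>c/2$ loses nothing, because the expectation in (\ref{eq:mgf}) is infinite for $\theta\ge1$.

\begin{proof}
The first inequality follows from (\ref{eq:up}). In the second, $c=0$ corresponds to $\theta=0$. For $c>0$ put $\theta=c/(2\gamma)$ and $u=q(1-\theta)$. By (\ref{eq:q}) and $c\gamma=c^2/(2\theta)$,
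\[
-\frac{c^2}2+I_{sph}^-+c\gamma-\frac{\alpha d}2\log(1-\theta)=\frac{\alpha d}2\Big(u-1-\log u+\frac{(u-1)^2}{q\theta}\Big)\ge0 .\qedhere
\]
\end{proof}

\subsection{Lower tail}

The lower tail comes from the same identity with $\theta<0$. If $T\le M$ then $T-B\le M$, so Markov's inequality and (\ref{eq:id}) give
\begin{equation}\label{eq:low}
P_{cor}\le(1-\theta)^{M/2}Ee^{\theta R^2/2}.
\end{equation}
This time the minimum in (\ref{eq:D}) has to be moved outside the expectation. Let $\lambda_*\bv$, with $\lambda_*\ge0$ and $\bv\in K$, be the point of $C^\circ$ nearest to $\h$. If $\lambda_*=0$, then $R^2=D_0$. Otherwise the quadratic $\lambda\mapsto\|\h-\lambda\bv\|^2$ has its minimum $R^2$ at $\lambda_*$. Since $\|\bv\|^2\le n$, we then have $D_\lambda\le R^2+1$ for $\lambda_*\le\lambda\le\lambda_*+n^{-1/2}$. In both cases
\begin{equation}\label{eq:swap}
e^{\theta R^2/2}\le e^{\theta D_0/2}+e^{-\theta/2}\sqrt n\int_0^\infty e^{\theta D_\lambda/2}\,d\lambda .
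\end{equation}

\begin{theorem}[{\cite[Theorem 6]{Sto16}}]\label{thm:low}
In the linear regime,
\begin{align*}
\limsup_{n\to\infty}\frac{\log P_{cor}}n&\le\inf_{\theta\le0}\Big(\frac{\alpha d}2\log(1-\theta)+\sup_{\lambda\ge0}L(\theta,\lambda)\Big)\\
&\le\inf_{c\ge0}\Big(-\frac{c^2}2+I_{sph}^++\sup_{\lambda\ge0,\ \gamma>0}\Big(L\Big(-\frac c{2\gamma},\lambda\Big)-c\gamma\Big)\Big).
\end{align*}
\end{theorem}

\begin{proof}
The values $\theta=0$ and $c=0$ both give the trivial bound $0$. Fix $\theta<0$. Let $L^*=\sup_{\lambda\ge0}L(\theta,\lambda)$ and $n'=\min\{k/\beta,(n-k)/(1-\beta)\}$, so that $n'/n\to1$. All three $w_i$ are at most $1$. Hence for large $n$
\[
Ee^{\theta D_\lambda/2}\le e^{n'L(\theta,\lambda)}\le e^{(n'-1)L^*}e^{\beta\theta\lambda^2/(2-2\theta)} .
\]
The last factor is integrable in $\lambda$. So (\ref{eq:swap}) gives $Ee^{\theta R^2/2}=O(\sqrt n\,e^{n'L^*})$, and (\ref{eq:low}) gives the first inequality.

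For the second, given $c>0$ choose $\gamma=c/(2q-2)$, so that $\theta=-c/(2\gamma)=1-q$. Then $c\gamma=\frac{\alpha d}2(1-1/q)$, and (\ref{eq:q}) shows that $-c^2/2+I_{sph}^+-c\gamma=\frac{\alpha d}2\log(1-\theta)$.
\end{proof}

Both large deviation bounds are now proved. Theorem \ref{thm:weak} is their case of small $\theta$. Indeed, uniformly for bounded $\lambda$,
\[
\frac{\alpha d}2\log(1-\theta)+L(\theta,\lambda)=\frac\theta2\,(\psi(\lambda)-\alpha d)+O(\theta^2).
\]
If $\alpha d>\min\psi$, this is negative for the minimizing $\lambda$ and a small $\theta>0$. If $\alpha d<\min\psi$, a small $\theta<0$ makes it uniformly negative on the range $\beta\lambda^2\le4\alpha d$. Outside that range, and for $-1\le\theta<0$, we have $L\le\beta\theta\lambda^2/4\le\alpha d\theta$, so the left side is at most $\alpha d\theta/2<0$.

\section{Finite dimensions}\label{sec:fin}

Theorem \ref{thm:id} holds in every dimension. We now compare it with the finite dimensional results of the two earlier routes.

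\subsection{High-dimensional geometry}\label{sec:geo}

The Steiner formula of McCoy and Tropp \cite[Corollary 3.2]{MT} says that $R^2$ is a mixture of the $\chi_j^2$ laws whose weights are the conic intrinsic volumes $v_j(C)$; see also \cite{GNP}. These laws are linearly independent, so Theorem \ref{thm:id} identifies the weights as
\[
v_j(C)=\tfrac12P(T=j)+\tfrac12P(T=j+1).
\]
Summing gives the Crofton formula $P_{err}=2(v_{M+1}(C)+v_{M+3}(C)+\cdots)$. Conversely, the Crofton and Steiner formulas together imply Theorem \ref{thm:id}, and (\ref{eq:id}) corresponds to \cite[Proposition 4.6]{MT}. Thus Lemmas \ref{lem:cut} and \ref{lem:T} do the work of both formulas. Nothing in this subsection is used in our proofs.

\subsection{Probabilistic approach}

The finite dimensional bounds of \cite{Sto16} are stated in terms of a standard normal vector $\g\in\RR^M$, independent of $\h$, and of the width
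\[
\omega=\max_{\w\in C,\ \|\w\|=1}\h^T\w,\qquad\mbox{for which}\qquad R=\max(\omega,0).
\]
(The definition of the set $S_w'$ in \cite{Sto16} is printed with its inequality reversed, but the computations there use $C$. They also identify $\omega$ with $R$. We state each bound with whichever of the two makes it stronger.)

To obtain these bounds we need one more observation, a probabilistic form of Legendre's duplication formula for which we claim no novelty. Let $(\chi_j')$ be a copy of $(\chi_j)$, independent of everything else.

\begin{lemma}\label{lem:Z}
For every $j\ge0$, the variable $Z_j=\chi_{j+1-B}-\chi'_{j+B}$ is standard normal.
\end{lemma}

\begin{proof}
For $j=0$ it has the law of $|g|$ with an independent random sign. For $j\ge1$ the pair $(\chi_{j+1-B},\chi'_{j+B})$ has a density on $(0,\infty)^2$ proportional to
\[
(x^jy^{j-1}+x^{j-1}y^j)\,e^{-(x^2+y^2)/2}=(x+y)\,(xy)^{j-1}e^{-xy}\,e^{-(x-y)^2/2}.
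\]
The map $(x,y)\mapsto(x-y,xy)$ is a bijection onto $\RR\times(0,\infty)$ with Jacobian $x+y$. In the new variables the density factors, and $x-y$ is standard normal.
\end{proof}

\begin{theorem}[{\cite[Theorems 3, 5 and 8]{Sto16}}]\label{thm:fin}
For every real $t$,
\begin{equation}\label{eq:gordon}
P_{err}\le\frac{P(\omega-\|\g\|\ge t)}{P(g\ge t)},\qquad P_{cor}\le\frac{P(\|\g\|-R\ge t)}{P(g\ge t)} .
\end{equation}
Consequently, for $c\ge0$, $\lambda\ge0$ and $\gamma>c/2$, with the $w_i$ taken at $\theta=c/(2\gamma)$,
\begin{align}
P_{err}&\le e^{-c^2/2}\,Ee^{-c\|\g\|}\,Ee^{c\omega}\le e^{-c^2/2}\,Ee^{-c\|\g\|}\,w_1^{n-k}w_2^kw_3^k\,e^{c\gamma},\label{eq:f1}\\
P_{cor}&\le Ee^{c\|\g\|}\,Ee^{-cR}\,e^{-ct}/P(g\ge t),\label{eq:f2}\\
P_{err}&\le P\big(\sqrt{D_\lambda}-\|\g\|\ge t\big)/P(g\ge t).\label{eq:f3}
\end{align}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:id}, the pair $(R,\|\g\|)$ has the law of $(\chi_{T-B},\chi_M')$. Both chi sequences increase. So on $\{T>M\}$ we have $\chi_{T-B}-\chi_M'\ge Z_M$, and almost surely $\chi_{T-B}>0$. On $\{T\le M\}$ we have $\chi_{T-B}-\chi_M'\le Z_{M-1}$. The $Z_j$ are independent of $T$, and therefore
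\begin{gather*}
P(\omega-\|\g\|\ge t)\ge P(R>0,\ R-\|\g\|\ge t)\ge P_{err}\,P(Z_M\ge t),\\
P(\|\g\|-R\ge t)\ge P_{cor}\,P(-Z_{M-1}\ge t).
\end{gather*}
Lemma \ref{lem:Z} now gives (\ref{eq:gordon}).

For $c=0$, (\ref{eq:f1}) is trivial. For $c>0$, multiply the first bound in (\ref{eq:gordon}) by $ce^{ct}P(g\ge t)$ and integrate over $t\in\RR$. This gives $P_{err}\,e^{c^2/2}\le Ee^{c\omega}Ee^{-c\|\g\|}$. The rest of (\ref{eq:f1}) follows from $\omega\le\sqrt{D_\lambda}\le\gamma+D_\lambda/(4\gamma)$ and (\ref{eq:mgf}). Markov's inequality in the second bound of (\ref{eq:gordon}) gives (\ref{eq:f2}). Using $\omega\le\sqrt{D_\lambda}$ in the first gives (\ref{eq:f3}).
\end{proof}

Optimized over their parameters, (\ref{eq:f1}), (\ref{eq:f2}) and (\ref{eq:f3}) are Theorems 3, 5 and 8 of \cite{Sto16}. In the last of these the numerator of (\ref{eq:f3}) is written out as a Fourier integral.

\section{Conclusion}

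We derived the large deviation bounds of \cite{Sto16}, their finite dimensional forms, and the weak threshold from one recursion. It describes how a single Gaussian equation changes the projection onto a cone, and it follows by taking expectations in the calculus identity (\ref{eq:tv}). One formula, (\ref{eq:id}), then serves both tails according to the sign of $\theta$.

The block structure plays no part in Lemma \ref{lem:cut}. Lemma \ref{lem:T} uses only that $\ell$ is sublinear and somewhere negative. Theorem \ref{thm:id} therefore holds, with the same proof, for any norm $f$ and any $\tilde\x\ne0$. Convexity is essential in (\ref{eq:tv}), so the argument does not replace Gordon's inequalities for nonconvex sets.

\begin{thebibliography}{99}

\bibitem{AT} R.~J. Adler and J.~E. Taylor. {\em Random Fields and Geometry}. Springer, 2007.

\bibitem{AL} D.~Amelunxen and M.~Lotz. Intrinsic volumes of polyhedral cones: a combinatorial perspective. {\em Discrete Comput. Geom.}, 58(2):371--409, 2017.

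\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. {\em Information and Inference}, 3(3):224--294, 2014.

\bibitem{CRT} E.~Cand\`es, J.~Romberg, and T.~Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. {\em IEEE Trans. Inform. Theory}, 52:489--509, 2006.

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky. The convex geometry of linear inverse problems. {\em Found. Comput. Math.}, 12:805--849, 2012.

\bibitem{Don} D.~L. Donoho. Compressed sensing. {\em IEEE Trans. Inform. Theory}, 52:1289--1306, 2006.

\bibitem{GNP} L.~Goldstein, I.~Nourdin, and G.~Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. {\em Ann. Appl. Probab.}, 27(1):1--47, 2017.

\bibitem{Gor85} Y.~Gordon. Some inequalities for Gaussian processes and applications. {\em Israel J. Math.}, 50(4):265--289, 1985.

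\bibitem{Gor88} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{MSW} D.~Malioutov, S.~Sanghavi, and A.~Willsky. Sequential compressed sensing. arXiv:1003.0219, 2010.

\bibitem{MT} M.~B. McCoy and J.~A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. {\em Discrete Comput. Geom.}, 51:926--963, 2014.

\bibitem{Mor} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. {\em Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{Rice} S.~O. Rice. Mathematical analysis of random noise. {\em Bell System Tech. J.}, 23:282--332, 1944, and 24:46--156, 1945.

\bibitem{Roc} R.~T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. arXiv:math/0602559, 2006.

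\bibitem{SW} R.~Schneider and W.~Weil. {\em Stochastic and Integral Geometry}. Springer, 2008.

\bibitem{Sto09} M.~Stojnic. Block-length dependent thresholds in block-sparse compressed sensing. arXiv:0907.3679, 2009.

\bibitem{Sto13} M.~Stojnic. Optimality of $\ell_2/\ell_1$-optimization block-length dependent thresholds. arXiv:1304.0001, 2013.

\bibitem{Sto16} M.~Stojnic. Random linear under-determined systems with block-sparse solutions -- asymptotics, large deviations, and finite dimensions. arXiv:1612.06516, 2016.

\bibitem{SPH} M.~Stojnic, F.~Parvaresh, and B.~Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. {\em IEEE Trans. Signal Process.}, 57(8):3075--3085, 2009.

\end{thebibliography}

\end{document}
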